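\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\renewcommand{\Pr}{\mathsf{P}}
\newcommand{\hE}{\widehat{\mathsf{E}}}
\newcommand{\pE}{\widetilde{\mathsf{E}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\hVar}{\widehat{\operatorname{Var}}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}[lemma]{Fact}
\newtheorem{claim}[lemma]{Claim}
\newtheorem{proposition}[lemma]{Proposition}

\floatstyle{ruled}
\newfloat{algorithm}{htbp}{loa}
\floatname{algorithm}{Algorithm}

\begin{document}

\title{Affine-Invariant Clustering with Optimal Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

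\begin{abstract}
We give an affine-invariant algorithm for clustering a mixture of $k$
logconcave distributions in $\R^n$. Its running time is a fixed polynomial in
$n$ and $1/w$, where $w$ is the least mixing weight. For Gaussian components
with arbitrary covariances it has error at most $\eta$ whenever the Fisher
overlap is at most $c/\log(1/\eta)$, with $c$ an absolute constant. The
isotropic PCA of Brubaker and Vempala needs an overlap smaller by a factor of at
least $k^3/w^3$. For general logconcave components our condition is
$c/\log^2(1/\eta)$. Both conditions are optimal up to the value of $c$, even for
a classifier that knows the mixture. For Gaussians we also show that a small
constant overlap suffices to learn every component to any accuracy in polynomial
time. The main tool is a degree-six sum-of-squares proof, derived from the
Poincar\'e inequality, that no affine function fits a nontrivial cut of a
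logconcave sample well.
\end{abstract}

\section{Introduction}

Given labeled points from a mixture, one of the simplest ways to build a
classifier is to fit an affine function to the indicator of each class by least
squares. We show that when the classes are logconcave and this fit is good, the
labels can be dispensed with. A polynomial-time algorithm that sees only
unlabeled points attains the same relative squared error, up to a constant
factor. The factor does not depend on the dimension, the number of components or
their weights.

As an illustration, take the uniform distribution on the two segments
$\{-1,1\}\times[-1,1]$ in the $(x,y)$-plane. The indicator of the right segment
is the affine function $(1+x)/2$. The indicator of $\{y>0\}$, which cuts through
both segments, is far from affine: its best affine approximation leaves a
quarter of its variance unexplained. No affine change of coordinates alters
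these facts. They suggest that we search for subsets of the sample whose
indicators are nearly affine. There are exponentially many subsets, but the
reason that a cut through a component fits badly turns out to be simple enough
for a semidefinite program of polynomial size to detect.

\subsection{Previous Work}

A mixture is a distribution $F=w_1\nu_1+\dots+w_k\nu_k$ on $\R^n$. We write
$\mu_i$ and $\Sigma_i$ for the mean and covariance of $\nu_i$, and $w$ for a
known lower bound on the weights, so that $k\le 1/w$. The spectral algorithms of
\cite{KSV,AM} cluster logconcave mixtures whose means are far apart relative to
the largest standard deviations of the components. Brubaker and Vempala
\cite{BV} replaced this requirement by an affine-invariant one, a bound on the
\emph{overlap} $\phi$ (Definition~\ref{def:overlap}). Their algorithm clusters
$k$ Gaussians with error $\eta$ and failure probability $\delta$, in time
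polynomial in $n$, $1/w$ and $\log(1/\delta)$, provided that
\begin{equation}\label{eq:BV}
\phi\le c\,w^3k^{-3}\log^{-1}\Big(\frac{nk}{\delta w}+\frac1\eta\Big).
\end{equation}
Even for equal weights this asks for $\phi\ll k^{-6}$. They also raised the
question of going beyond Gaussian components. To our knowledge, \eqref{eq:BV}
has remained the weakest overlap condition under which arbitrary Gaussians were
known to be clusterable in time polynomial in $n$ and $k$ together.

Later work on general Gaussians weakens the separation at the price of an
exponent that grows with $k$. This is so for parameter learning without
separation \cite{MV,BS} and for clustering under separation in total variation
\cite{BDHKKK}. For a common covariance matrix and polynomially bounded weights
there are quasi-polynomial algorithms \cite{BuS,ABBKS}. These results allow
affinely dependent means, and in that generality statistical query algorithms
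cannot run in polynomial time \cite{DKS}. Fully polynomial algorithms are known
for spherical Gaussians \cite{HK,HL,KS,LL}, for translates of one Poincar\'e
distribution \cite{LL}, and for randomly perturbed parameters \cite{GHK}. None of
them covers all mixtures of small overlap.

Two papers are closest to ours. Jia and Vempala \cite{JV} use a degree-six
sum-of-squares relaxation with a Fisher discriminant constraint. Their theorem
concerns two strongly logconcave components, tolerates outliers, and gives error
$O(\eta)$ at a separation of order $w^{-1/2}\eta^{-1}$ standard deviations.
Davis, D\'{\i}az and Wang \cite{DDW} minimize the least-squares residual of a
labeling, an objective known from discriminative clustering \cite{BH}. They show
that exact minimizers have optimal error for mixtures with a common covariance,
and they give an efficient algorithm for two equally weighted Gaussians of this
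kind. We take the objective from \cite{BH,DDW}, and the relaxation is of the
kind used in \cite{JV}.

The observation that a Poincar\'e inequality yields sum-of-squares upper bounds
on moments is due to Kothari and Steinhardt \cite{KS}; see Storozhenko \cite{St}
for optimal bounds in the logconcave case. Rounding by the rows of a second
moment matrix is also familiar \cite{HL,BDHKKK}. Our contributions are a
certified \emph{lower} bound on the residual of every cut, which needs no
anti-concentration hypothesis, and a way of removing components one at a time in
which errors do not accumulate. The lower bound is similar in spirit to the
Friedgut--Kalai--Naor theorem \cite{FKN}; for sum-of-squares proofs of related
facts on the Boolean cube see \cite{OZ}.

\subsection{Results}\label{sec:results}

Our algorithm, \textsc{Peel}, covers $\R^n$ by $k$ polyhedra. Its \emph{error}
is the probability that a random point fails to lie in the polyhedron of its own
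component and in no other, under the best matching of polyhedra to components.
Throughout, $0<\eta,\delta\le1/2$, the letters $c$ and $C$ denote positive
absolute constants, and running time counts operations on real numbers. We begin
with two components, where the hypothesis is a separation condition.

\begin{theorem}\label{thm:two}
There is an absolute constant $C$ with the following property. Let $F$ be a
mixture of two logconcave distributions, and suppose that some vector $v$
satisfies
\[
|v^T(\mu_1-\mu_2)|>C\Big(\sqrt{v^T\Sigma_1v}+\sqrt{v^T\Sigma_2v}\Big)\,
w^{-1/2}\log(1/\eta).
\]
Then with probability $1-\delta$, \textsc{Peel} finds two halfspaces with error
at most $\eta$, in time polynomial in $n$, $1/w$ and $\log(1/\delta)$. For
Gaussian components, $\log(1/\eta)$ may be replaced by its square root.
\end{theorem}

For general $k$ we use two affine-invariant quantities, the first of which is
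from \cite{BV}. Let $\ell(x)$ denote the component that generated $x$.

\begin{definition}\label{def:overlap}
Put $F$ in isotropic position (mean zero and identity covariance) within the
affine hull of its support. The \emph{overlap} $\phi$ is the $(k-1)$th smallest
eigenvalue of $\sum_iw_i\Sigma_i$, or $1$ if the dimension is less than $k-1$.
The \emph{regression overlap} is
\[
\psi=\max_{j}\ \min_{f\ \mathrm{affine}}\ \frac1{w_j}\,
\E\big(f(x)-\one_{\ell(x)=j}\big)^2 .
\]
\end{definition}

\begin{lemma}\label{lem:psi}
Every mixture with finite second moments has $\psi\le\phi$.
\end{lemma}

The lemma is proved in Section~\ref{sec:fisher}. It shows that $\phi$ may be
substituted for $\psi$ in our main theorem, which follows.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ with the following property. Let $F$ be a
mixture of $k$ distributions on $\R^n$, and suppose that either
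\begin{enumerate}
\item[(a)] the components are Gaussian and
$\psi\le\bar\psi:=c\log^{-1}(1/\eta)$, or
\item[(b)] the components are logconcave and
$\psi\le\bar\psi:=c\log^{-2}(1/\eta)$.
\end{enumerate}
Then with probability $1-\delta$, \textsc{Peel} with input $\bar\psi$ finds $k$
polyhedra with error at most $\eta$. It uses
$m=O\big(n^3w^{-1}\log^7(2n/(w\delta))\big)$ samples and time polynomial in $m$.
\end{theorem}

Thus all dependence on $k$, $w$, $n$ and $\delta$ disappears from \eqref{eq:BV}.
Up to logarithms, the sample size also falls from $kn^4w^{-3}$ to $n^3w^{-1}$.
The remaining dependence on $\eta$ is necessary.

\begin{proposition}\label{prop:lower}
For every $k\ge2$ and $0<\phi_0\le1$ there is a mixture of $k$ equally weighted
Gaussians with $\phi\le\phi_0$ on which every classifier has error at least
$\exp(-C/\phi_0)$. There is such a mixture of logconcave distributions on which
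every classifier has error at least $\exp(-C/\sqrt{\phi_0})$.
\end{proposition}

The proposition describes the worst mixture of a given overlap. For Gaussians we
can compete with the best classifier for the mixture at hand, once the overlap
is below a fixed constant.

\begin{theorem}\label{thm:learn}
There is an absolute constant $c>0$ with the following property. Let $F$ be a
mixture of $k$ nonsingular Gaussians with $\psi\le c$, and let $0<\epsilon<1$.
With time and samples polynomial in $n$, $1/w$, $1/\epsilon$ and
$\log(1/\delta)$, one can find numbers $\hat w_j>0$ and Gaussian densities
$\hat\nu_j$ such that, with probability $1-\delta$ and after reordering,
\[
\|\hat w_j\hat\nu_j-w_j\nu_j\|_{L^1}\le\epsilon w_j\qquad(1\le j\le k).
\]
The error of the classifier $x\mapsto\arg\max_j\hat w_j\hat\nu_j(x)$ is then
within $\epsilon$ of the least possible.
\end{theorem}

Our statements about logconcave components use the recent proof of the
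Kannan--Lov\'asz--Simonovits conjecture \cite{BKL}, through
Fact~\ref{fact:KLS} only. With Klartag's earlier bound \cite{Kl} in its place,
the same proof gives Theorem~\ref{thm:main}(b) with $c/\log^8(2n)$ for $c$. The
statements about Gaussians need neither result.

\section{Algorithm}

The algorithm identifies the sample points of one component at a time, from the
smallest component to the largest, and then fits a classifier to the labels it
has found.

Let $x_1,\dots,x_m$ be the sample. Let $R$ be the orthogonal projection of $\R^m$
onto the orthogonal complement of $\{(f(x_a))_{a\in[m]}:f\text{ affine}\}$, so
that
\[
z^TRz=\min_{f\text{ affine}}\sum_{a}(z_a-f(x_a))^2 .
\]
The \emph{residual} of $S\subseteq[m]$ is $\res(S)=\one_S^TR\one_S$. The labeling
depends on the data only through $R$, which makes the algorithm
affine-invariant.

A \emph{pseudo-expectation} is a linear functional $\pE$ on the functions
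$\{0,1\}^m\to\R$ of degree at most six such that $\pE1=1$ and $\pE P^2\ge0$
whenever $P$ has degree at most three. Its second moment matrix is
$Z_{ab}=\pE z_az_b$. Given an integer $t$ and sets $S_1,\dots,S_{j-1}$, we call
$\pE$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\sum_{b\in[m]}Z_{ab}\le t\,Z_{aa},\qquad
\sum_{b\in S_i}Z_{ab}\le\frac{|S_i|}{8}\,Z_{aa}
\qquad\text{for all }a\in[m],\ i<j .
\end{equation}
These constraints relax the statement that $z$ is the indicator of a set of at
most $t$ points containing at most an eighth of each $S_i$. Below, $K=10^5\kappa^4$
and $\kappa=6\kappa_0$, where $\kappa_0$ is the constant of Fact~\ref{fact:KLS}.

\begin{algorithm}
\caption{Peel}
Input: $k$, $w$, $\delta$ and an upper bound $\bar\psi$ on the regression overlap.
\begin{enumerate}
\item (Sampling) Draw $m=\lceil Cn^3w^{-1}\log^7(2n/(w\delta))\rceil$ points and
compute $R$. Put $\theta=\max\{3\bar\psi,\,1/(100K^2m)\}$. Perform Steps 2 and 3
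for $j=1,\dots,k$.
\item (Relaxation) For $t=2,3,\dots,m$, compute an admissible pseudo-expectation
whose \emph{value} $2\theta\tr Z-\tr(RZ)$ is within $\theta$ of the maximum. Stop
at the first $t$ for which the computed value is positive.
\item (Rounding) For each $a$ with $Z_{aa}>0$ let $T_a=\{b:Z_{ab}\ge Z_{aa}/2\}$.
Among the sets $T_a$ of size at most $4t/3$, let $S_j$ minimize $\res(T_a)/|T_a|$.
\item (Classification) Let $f_j$ be an affine least-squares fit to $\one_{S_j}$.
The $j$th polyhedron is the set of $x$ at which $i=j$ maximizes
$(2f_i(x)-1)/|S_i|$.
\end{enumerate}
\end{algorithm}

\subsection{Parallel Pancakes}

Consider two Gaussians that are thin in one common direction and separated along
it. The coordinate in that direction, suitably scaled, is near $0$ on one
pancake and near $1$ on the other, so each pancake has small residual. Now
suppose that a set of small residual cuts one of the pancakes. Its affine fit
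$f$ is then near $0$ or $1$ on most of that pancake. The cubic
$h(u)=3u^2-2u^3$ fixes $0$ and $1$ and has derivative zero at both. Hence $h(f)$
has about the same variance as $f$ on the pancake but a much smaller gradient,
which contradicts the Poincar\'e inequality. The argument mentions only cubic
polynomials, and this is why degree six suffices.

With many components a second issue arises. A set of small residual may be a
union of components, and it may absorb a light component at negligible cost.
Taking the least feasible $t$ prevents unions of components not yet found. The
second constraint in \eqref{eq:adm} keeps out more than half of each component
already found. Any part of such a component that is included is therefore a cut,
and is paid for in the residual. For this reason the accuracy of one round does
not depend on the accuracy of earlier rounds.

\subsection{Overview of Analysis}

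Section~\ref{sec:prelim} compares the two overlaps and shows that a logconcave
sample inherits the Poincar\'e inequality for cubic polynomials.
Section~\ref{sec:cert} turns the argument above into a sum-of-squares proof.
Section~\ref{sec:rec} analyzes the successive rounds and proves
Theorems~\ref{thm:two} and~\ref{thm:main}. Section~\ref{sec:refine} proves
Theorem~\ref{thm:learn}. We make no attempt to optimize constants.

\section{Preliminaries}\label{sec:prelim}

\subsection{Sums of Squares}

For polynomials $A,B$ in $z$, write $A\le_dB$ if $B-A$ agrees on the Boolean cube
with a sum of squares of polynomials of degree at most $d/2$. If $A\le_6B$, then
$\pE A\le\pE B$ for every pseudo-expectation. In particular
$0\le Z_{ab}\le Z_{aa}$, since $z_az_b$ and $z_a(1-z_b)$ equal their own squares.
We use the following rules without further comment.

\begin{fact}\label{fact:sos}
\begin{enumerate}
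\item[(i)] If $Q$ is a positive semidefinite quadratic form and $u$ is a vector
of polynomials of degree at most $d/2$, then $0\le_dQ(u)$.
\item[(ii)] If $0\le_dA\le_dB$ and $0\le_eA'\le_eB'$, then $AA'\le_{d+e}BB'$.
\item[(iii)] If the $u_a$ have degree at most one and the $v_a$ have degree at
most two, then $(\sum u_av_a)^2\le_6(\sum u_a^2)(\sum v_a^2)$.
\end{enumerate}
\end{fact}
\begin{proof}
For (i), diagonalize $Q$. For (ii), write $BB'-AA'=(B-A)B'+A(B'-A')$. In (iii) the
difference is $\sum_{a<b}(u_av_b-u_bv_a)^2$.
\end{proof}

\subsection{The Fisher Criterion and Regression}\label{sec:fisher}

\begin{proof}[Proof of Lemma~\ref{lem:psi}]
Taking $f=0$ shows that $\psi\le1$, so assume that $\phi<1$ and that $F$ is
isotropic. Let $U$ be the matrix with columns $\sqrt{w_i}\mu_i$, and let $u$ be
the unit vector $(\sqrt{w_i})_i$. Isotropy gives $Uu=0$ and
$UU^T=I-\sum_iw_i\Sigma_i$. So the $k\times k$ matrix $U^TU$ has $k-1$ eigenvalues
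that are at least $1-\phi$, and $U^TU\succeq(1-\phi)(I-uu^T)$. On the diagonal
this reads $w_j\|\mu_j\|^2\ge(1-\phi)(1-w_j)$. The constant function and the
coordinates are orthonormal under $F$, so the best affine approximation of
$\one_{\ell(x)=j}$ is $w_j(1+\mu_j^Tx)$. Its mean squared error is
$w_j-w_j^2-w_j^2\|\mu_j\|^2\le\phi\,w_j(1-w_j)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Work in the affine hull of the basis vectors $e_1,\dots,e_k$ of $\R^k$. Group the
indices into pairs $\{i,i'\}$, leaving one over if $k$ is odd. Let $\xi$ be a
centered Gaussian or Laplace variable of variance one, and let
$4\sigma^2=\phi_0$. A paired component $i$ is the law of
$e_i+\sigma\xi(e_{i'}-e_i)$, and an unpaired one is the point mass at $e_i$. In
every direction of the hull, the means have variance $1/k$ and the average
variance within components is at most $4\sigma^2/k$. Hence
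$\phi\le\phi_0/(1+\phi_0)$.

The two members of a pair are translates of one symmetric unimodal law on a line.
The best rule for telling them apart cuts at the midpoint and errs with
probability $\Pr(\sigma\xi>1/2)$. The paired components have total weight at least
$2/3$, so every classifier has error at least $\frac23\Pr(\xi>\phi_0^{-1/2})$. This
gives both bounds. Adding a little independent Gaussian noise makes the
components nonsingular, keeps $\phi\le\phi_0$, and cannot lower the least error.
\end{proof}

\subsection{Sample Convergence}

We need two properties of logconcave distributions. The first concerns the
inequality
\begin{equation}\label{eq:poincare}
\Var_\nu(P)\le\kappa\,\E_\nu\big[\nabla P^T\,\Sigma_\nu\,\nabla P\big],
\end{equation}
where $\Sigma_\nu$ is the covariance of $\nu$. This is the usual Poincar\'e
inequality for $\nu$, after $\nu$ is made isotropic within the affine hull of its
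support.

\begin{fact}[{\cite[Theorem 1.1]{BKL}}]\label{fact:KLS}
There is an absolute constant $\kappa_0\ge1$ such that every logconcave $\nu$
satisfies \eqref{eq:poincare} with constant $\kappa_0$ for all polynomials $P$.
\end{fact}

For Gaussians this is classical, with $\kappa_0=1$. The bound of \cite{Kl} is
$\kappa_0\le C\log(2n)$.

\begin{fact}[\cite{CW}]\label{fact:CW}
If $\nu$ is logconcave and $P$ is a polynomial of degree $d\le3$, then
$\|P\|_{L^q(\nu)}\le Cq^d\|P\|_{L^2(\nu)}$ for all $q\ge2$.
\end{fact}

For Gaussians, hypercontractivity improves the factor to $q^{d/2}$. By Markov's
inequality, an affine function $f$ with $\E_\nu f^2=\sigma^2>0$ therefore satisfies
\begin{equation}\label{eq:tail}
\Pr_\nu(|f|\ge\lambda\sigma)\le C\lambda^{-2}\exp(-c\lambda^\alpha)
\qquad(\lambda>0),
\end{equation}
with $\alpha=1$ for logconcave $\nu$ and $\alpha=2$ for Gaussian $\nu$.

\begin{definition}
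A finite list of points is \emph{$\kappa$-cohesive} if the uniform distribution on
it satisfies \eqref{eq:poincare} for all polynomials $P$ of degree at most three.
\end{definition}

\begin{lemma}\label{lem:sample}
Let $\hE$ denote the average over $N\ge Cn^3\log^7(2n/\delta)$ independent points
from a logconcave distribution $\nu$ on $\R^n$. With probability $1-\delta$,
\begin{equation}\label{eq:equiv}
\tfrac12\E_\nu P^2\le\hE P^2\le\tfrac32\E_\nu P^2
\qquad\text{for all $P$ of degree at most three,}
\end{equation}
and in that case the sample is $6\kappa_0$-cohesive.
\end{lemma}
\begin{proof}
Let the entries of $Y=Y(x)$ form an orthonormal basis of the polynomials of degree
at most three in $L^2(\nu)$. There are $D\le(n+1)^3$ of them. Let
$q=C_1+\log(2N/\delta)$ for a large constant $C_1$. By Fact~\ref{fact:CW} and the
triangle inequality, $\|Y\|^2$ has $L^q$ norm at most $CDq^6$. So the event
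$B=\{\|Y\|^2>L\}$, where $L=eCDq^6$, has probability at most $e^{-q}$. With
probability $1-\delta/2$ no sample point lies in $B$.

For a unit vector $u$, Cauchy--Schwarz and Fact~\ref{fact:CW} give
$\E[(u^TY)^2\one_B]\le Ce^{-q/2}\le1/10$. The random matrix $YY^T\one_{B^c}$ is
therefore positive semidefinite, has norm at most $L$, and has mean between
$\frac9{10}I$ and $I$. By the matrix Chernoff bound \cite[Theorem 1.1]{Tr}, the
average of $N$ independent copies lies between $\frac12I$ and $\frac32I$ except with
probability $2De^{-cN/L}$. For our $N$ this is at most $\delta/2$, which proves
\eqref{eq:equiv}.

Applied to affine functions with sample mean zero, \eqref{eq:equiv} shows that the
sample covariance satisfies $\widehat\Sigma\succeq\frac12\Sigma_\nu$. Applied to
$P-\E_\nu P$ and to the entries of $\Sigma_\nu^{1/2}\nabla P$, it gives
\[
\hVar(P)\le\tfrac32\Var_\nu(P)
\le\tfrac32\kappa_0\,\E_\nu[\nabla P^T\Sigma_\nu\nabla P]
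\le3\kappa_0\,\hE[\nabla P^T\Sigma_\nu\nabla P]
\le6\kappa_0\,\hE[\nabla P^T\widehat\Sigma\,\nabla P].\qedhere
\]
\end{proof}

\section{Certifying that Cuts Have Large Residual}\label{sec:cert}

The following lemma is the core of the paper. It says that a set of small
residual is close to a union of components, and that pseudo-expectations respect
this fact.

\begin{lemma}[Cut Certificate]\label{lem:cert}
Let $\kappa\ge1$ and $K=10^5\kappa^4$. Let $X_1,\dots,X_k$ be a partition of $[m]$
such that each list $(x_a)_{a\in X_i}$ is $\kappa$-cohesive. Put $m_i=|X_i|$ and
$\bar z_i=m_i^{-1}\sum_{a\in X_i}z_a$. Then
\[
\sum_{i=1}^km_i\,\bar z_i(1-\bar z_i)\ \le_6\ K\,z^TRz .
\]
\end{lemma}

We first work inside one part $X_i$ and drop the index $i$. Let $\hE$ and $\hVar$
denote mean and variance over $a\in X$; inside them we write $z$ for $z_a$ and $f$
for $f(x_a)$. Let $\hat\mu$ and $\widehat\Sigma$ be the mean and covariance of the
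points of $X$. The least-squares affine fit to $z$ on $X$ is
\[
f=\bar z+g,\qquad g(x)=v^T(x-\hat\mu),\qquad
v=\widehat\Sigma^{+}\,\hE[z\,(x-\hat\mu)],
\]
where $\widehat\Sigma^+$ is the pseudoinverse. The coefficients of $f$ and $g$ are
linear in $z$. Define
\[
q=\bar z(1-\bar z),\qquad s=\hE g^2,\qquad r=\hE(z-f)^2,\qquad
u=2\bar z-1,\qquad p=f(1-f).
\]
On the cube $q=\hVar(z)=s+r$. Also $u^2=1-4q$. Hence
\begin{equation}\label{eq:basic}
0\le_2s\le_2q\le_2\tfrac14,\qquad u^2\le_21 .
\end{equation}
Our aim is $q\le_6Kr$. We reach it by bounding $\hE p^2$, which measures how far
$f$ is from being Boolean, from both sides.

\begin{claim}[Affine Functions Are Not Boolean]\label{cl:lower}
$s\le_642\kappa\,\hE p^2$.
\end{claim}

\begin{claim}[Good Fits Are Nearly Boolean]\label{cl:upper}
For every $\lambda>0$, $\ \hE p^2\le_642\kappa^2\lambda\,q+r/(4\lambda)$.
\end{claim}

\subsection{Moments}

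Cohesion says that $P\mapsto\kappa\,\hE[\nabla P^T\widehat\Sigma\nabla P]-\hVar(P)$
is a positive semidefinite quadratic form in the coefficients of a cubic $P$. Let
$h$ be a univariate polynomial of degree $d\le3$ and take $P=h(f)$. Its
coefficients have degree at most $d$ in $z$, its gradient is $h'(f)v$, and
$v^T\widehat\Sigma v=s$. Fact~\ref{fact:sos}(i) gives
\begin{equation}\label{eq:sosP}
\hVar(h(f))\le_{2d}\kappa\,s\,\hE h'(f)^2 ,
\end{equation}
and the same holds with $g$ in place of $f$. As in \cite{KS}, this bounds the
moments of $g$:
\begin{align}
\hE g^4&=s^2+\hVar(g^2)\le_4(1+4\kappa)s^2\le_4\tfrac54\kappa s,\label{eq:m4}\\
\hE g^6&=(\hE g^3)^2+\hVar(g^3)\le_6(1+9\kappa)\,s\,\hE g^4
\le_6\tfrac{25}8\kappa^2s.\label{eq:m6}
\end{align}

\subsection{The Two Bounds}

\begin{proof}[Proof of Claim~\ref{cl:lower}]
Let $h(f)=3f^2-2f^3$. Then $h'(f)=6p$ and $f=h(f)-(2f-1)p$. Since $\hE g=0$,
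\[
s=\hE[gf]=\hE\big[g\,(h(f)-\hE h(f))\big]-\hE[g(2f-1)p].
\]
By \eqref{eq:sosP} and \eqref{eq:basic}, the first term satisfies
\[
\hE\big[g\,(h(f)-\hE h(f))\big]\le_6\frac s4+\hVar(h(f))
\le_6\frac s4+36\kappa s\,\hE p^2\le_6\frac s4+9\kappa\,\hE p^2 .
\]
For the second, $(2f-1)^2=(u+2g)^2\le_22+8g^2$, so \eqref{eq:m4} gives
$\hE[g^2(2f-1)^2]\le_412\kappa s$. Therefore
\[
-\hE[g(2f-1)p]\le_4\frac1{48\kappa}\hE[g^2(2f-1)^2]+12\kappa\,\hE p^2
\le_4\frac s4+12\kappa\,\hE p^2 .
\]
Adding the two bounds gives $s\le_6s/2+21\kappa\,\hE p^2$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:upper}]
At each sample point put $y=f+z-1$. Because $z^2=z$, we have $p=(z-f)y$. The
polynomial $py$ has degree three, so
\[
p^2=(z-f)\cdot py\le_6\lambda\,p^2y^2+\frac{(z-f)^2}{4\lambda}.
\]
It remains to show that $\hE[p^2y^2]\le_642\kappa^2q$. We have $p=q-ug-g^2$ and
$y=g+\frac12u+\frac12(2z-1)$, where $(2z-1)^2=1$. By \eqref{eq:basic},
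\[
p^2\le_43(q^2+g^2+g^4),\qquad y^2\le_22g^2+u^2+1\le_22(1+g^2).
\]
Multiply these, average, and apply \eqref{eq:basic}, \eqref{eq:m4} and
\eqref{eq:m6}:
\[
\hE[p^2y^2]\le_66\big(q^2(1+s)+s+2\hE g^4+\hE g^6\big)
\le_66\Big(\frac5{16}+1+\frac52+\frac{25}8\Big)\kappa^2q\le_642\kappa^2q.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
With $\lambda=1/(2\cdot42^2\kappa^3)$, the two claims give
$s\le_6q/2+42^3\kappa^4r/2$. Since $q=s+r$, we get
$q\le_6(42^3\kappa^4+2)r\le_6Kr$. Now restore the index $i$. For every $z\in\R^m$,
fitting each part separately does at least as well as fitting one affine function
to all points. So the quadratic form $z^TRz-\sum_im_ir_i$ is positive
semidefinite, and $\sum_im_iq_i\le_6K\sum_im_ir_i\le_2Kz^TRz$.
\end{proof}

\section{Recursion}\label{sec:rec}

We now show that every round of Steps 2 and 3 finds a new component. The
statement is deterministic.

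\begin{lemma}\label{lem:peel}
In the setting of Lemma~\ref{lem:cert}, suppose that $m_i\ge10$ and
$\res(X_i)\le\theta m_i$ for all $i$, where $0<\theta\le1/(800K^2)$. Then Steps 2
and 3 run in time polynomial in $m$ and $\log(1/\theta)$, and after renumbering the
parts,
\[
|S_j\triangle X_j|\le50K^2\theta\,m_j\qquad(1\le j\le k).
\]
\end{lemma}
\begin{proof}
Assume the conclusion for all $i<j$, so that $|S_i\triangle X_i|\le m_i/16$ for
these $i$. Call $X_1,\dots,X_{j-1}$ \emph{old} and the other parts \emph{new}. Let
$m_*$ be the least size of a new part, and put $\beta=2K\theta\le1/400$.

\emph{Step 2 stops with $t\le m_*$.} Let $X$ be a new part of size $m_*$. For $i<j$
we have $|X\cap S_i|\le m_i/16\le|S_i|/15$. Evaluation at $\one_X$ is therefore
admissible for $t=m_*$, and its value is at least $\theta m_*>\theta$. So the
algorithm stops at some $t\le m_*$, with $\tr(RZ)<2\theta\tr Z$.

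\emph{Some candidate is good.} The left side of Lemma~\ref{lem:cert} equals
$\sum_i\sum_{a\in X_i}z_a(1-\bar z_i)$. Applying $\pE$ gives
\[
\sum_i\sum_{a\in X_i}\Big(Z_{aa}-\frac1{m_i}\sum_{b\in X_i}Z_{ab}\Big)
\le K\tr(RZ)<\beta\sum_aZ_{aa}.
\]
Terms with $Z_{aa}=0$ vanish. Hence there are a part $X$ and an index $a\in X$ with
$Z_{aa}>0$ such that the numbers $y_b=Z_{ab}/Z_{aa}\in[0,1]$ satisfy
$\sum_{b\in X}(1-y_b)\le\beta|X|$. If $X$ were an old part $X_i$, then
$\sum_{b\in S_i}y_b\ge(15/16-\beta)m_i>|S_i|/8$, contrary to \eqref{eq:adm}. So $X$
is new, and
\[
(1-\beta)|X|\le\sum_{b\in X}y_b\le\sum_{b\in[m]}y_b\le t\le|X| .
\]
Thus $\sum_{b\notin X}y_b\le\beta|X|$. It follows that
$\|y-\one_X\|_1\le2\beta|X|$ and $|T_a\triangle X|\le4\beta|X|$. In particular
$|T_a|\le(1+4\beta)t/(1-\beta)\le4t/3$. As $R$ is a projection,
\[
\res(T_a)\le2\res(X)+2|T_a\triangle X|\le9\beta|X|\le10\beta|T_a| .
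\]

\emph{The chosen candidate is good.} We now know that $S=S_j$ exists and satisfies
$0<|S|\le4t/3$ and $\res(S)\le10\beta|S|$. Let $\alpha_i=|S\cap X_i|/m_i$, and let
$U$ be the union of the parts with $\alpha_i>1/2$. Evaluating
Lemma~\ref{lem:cert} at $\one_S$ gives
\[
|S\triangle U|=\sum_im_i\min\{\alpha_i,1-\alpha_i\}\le2K\res(S)
\le40K^2\theta|S|\le|S|/20 .
\]
So $U$ is nonempty and $|U|\le\frac{21}{20}\cdot\frac43t<2m_*$. By \eqref{eq:adm},
every candidate contains at most a quarter of $S_i$ for each $i<j$. Hence
$\alpha_i\le\frac14\cdot\frac{17}{16}+\frac1{16}<\frac12$ for every old part. It
follows that $U$ is a single new part, which we number $j$. Since
$|S|\le\frac{20}{19}|U|$, we obtain $|S\triangle U|\le50K^2\theta|U|$, completing the
induction.

\emph{Running time.} Describe $\pE$ by its values on the $m^{O(1)}$ nonconstant
multilinear monomials of degree at most six. These values lie in $[-1,1]$. The
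admissible set is defined by \eqref{eq:adm} and one semidefinite constraint.
Consider the true expectation under independent $z_a$ of mean $\pi=1/(10m)$. Since
$t\ge2$ and $|S_i|\ge10$, it satisfies \eqref{eq:adm} with slack at least $\pi/10$.
Every point of the cube with at most three ones has probability at least
$\pi^3/2$, and every coefficient of a multilinear cubic $P$ is a signed sum of at
most eight values of $P$ at such points. So the semidefinite constraint has slack
$m^{-O(1)}$ as well. The admissible set thus contains a known ball of radius
$m^{-O(1)}$, and the ellipsoid method \cite{GLS} carries out Step 2 in the stated
time.
\end{proof}

The next lemma passes from the sample to the distribution. It gives a guarantee
for each component relative to its own weight. Put
\[
\sigma_{ij}^2=\E_{\nu_i}\big(f_j-\one_{i=j}\big)^2,\qquad \zeta=612K^2\bar\psi .
\]

\begin{lemma}\label{lem:fit}
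Suppose that the components are logconcave and $\psi\le\bar\psi\le1/(2400K^2)$.
With probability $1-\delta$, \textsc{Peel} runs in time polynomial in $m$ and,
after renumbering, for every $j$,
\begin{equation}\label{eq:fit}
\sum_iw_i\sigma_{ij}^2\le\zeta w_j
\qquad\text{and}\qquad \frac{w_j}2\le\frac{|S_j|}m\le2w_j .
\end{equation}
\end{lemma}
\begin{proof}
Let $X_i$ index the sample points from component $i$. Apply the Chernoff bound to
the sizes $m_i$, and then Lemma~\ref{lem:sample} to each $X_i$, conditionally on
the labels and with failure probability $\delta/(2k)$. With probability $1-\delta$,
every $X_i$ has $\frac23w_im\le m_i\le\frac43w_im$, satisfies \eqref{eq:equiv}, and
is $\kappa$-cohesive. In that case every affine $f$ satisfies
\begin{equation}\label{eq:transfer}
\frac m3\,\E\big(f-\one_{\ell(x)=j}\big)^2
\le\sum_a\big(f(x_a)-\one_{a\in X_j}\big)^2
\le2m\,\E\big(f-\one_{\ell(x)=j}\big)^2 .
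\end{equation}
Hence $\res(X_j)\le2m\bar\psi w_j\le3\bar\psi m_j$, and Lemma~\ref{lem:peel}
applies. It gives $|S_j\triangle X_j|\le150K^2\bar\psi m_j$. Indeed, if
$\theta\ne3\bar\psi$, its bound is less than one and $S_j=X_j$. The bounds on
$|S_j|$ follow.

The values of $f_j$ on the sample form the vector $(I-R)\one_{S_j}$, and
\[
\|(I-R)\one_{S_j}-\one_{X_j}\|^2
=\|(I-R)(\one_{S_j}-\one_{X_j})\|^2+\res(X_j)\le153K^2\bar\psi m_j .
\]
The left inequality of \eqref{eq:transfer} and $m_j\le\frac43w_jm$ finish the
proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For small $c$, Lemma~\ref{lem:fit} applies, and we may assume \eqref{eq:fit}.
Suppose that a point $x$ from component $i$ is misclassified. Then either
$f_i(x)<3/4$, or some $j\ne i$ has $(2f_j(x)-1)/|S_j|\ge1/(2|S_i|)$. In the second
case $f_j(x)\ge\frac12+\frac{w_j}{16w_i}$. So in both cases there is a $j$ with
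$|f_j(x)-\one_{i=j}|\ge\tau_{ij}$, where
\[
\tau_{ii}=\frac14,\qquad\tau_{ij}=\frac12+\frac{w_j}{16w_i}\quad(j\ne i).
\]
Note that $\tau_{ij}^2\ge\frac1{16}\max\{1,w_j/w_i\}$ for all $i,j$. Pairs with
$\sigma_{ij}=0$ contribute no error. For the others,
$\lambda_{ij}=\tau_{ij}/\sigma_{ij}$ satisfies
\[
\lambda_{ij}^{-2}\le16\sigma_{ij}^2,\qquad
\lambda_{ij}^2\ge\frac{w_j}{16w_i\sigma_{ij}^2}\ge\frac1{16\zeta}.
\]
By \eqref{eq:tail} and \eqref{eq:fit}, there are absolute constants $C_2,c_2$ such
that the error is at most
\[
C_2\exp(-c_2\zeta^{-\alpha/2})\sum_j\sum_iw_i\sigma_{ij}^2
\le C_2\,\zeta\exp(-c_2\zeta^{-\alpha/2}).
\]
Here $\zeta=612K^2c\log^{-2/\alpha}(1/\eta)$, with $\alpha=2$ in case (a) and
$\alpha=1$ in case (b). For a small enough constant $c$ the error is at most
$\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $f(x)=v^T(x-\mu_2)/v^T(\mu_1-\mu_2)$. Using $f$ and $1-f$ in
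Definition~\ref{def:overlap} gives
\[
\psi\le\frac{w_1v^T\Sigma_1v+w_2v^T\Sigma_2v}{w\,(v^T(\mu_1-\mu_2))^2},
\]
so Theorem~\ref{thm:main} applies when $C$ is large enough.
\end{proof}

\section{Refinement for Gaussians}\label{sec:refine}

To prove Theorem~\ref{thm:learn} we run \textsc{Peel} with $\bar\psi=c$, and then
improve a rough estimate of each component by a local iteration. Such iterations
are analyzed for spherical Gaussians in \cite{RV,KC}. As in \cite{RV}, we compare
moments on a region attached to each component.

Assume \eqref{eq:fit}, where $\zeta$ is now as small an absolute constant as we
wish. We identify distributions with their densities. Let $H_j=\{f_j\ge1/2\}$ and
$G_j^*=w_j\nu_j$. We maintain estimates $G_j=e^{Q_j}$, where the $Q_j$ are
quadratics, that is, polynomials of degree at most two. Put
\[
\Delta_j=\log(G_j^*/G_j),\qquad d_j=e^{\Delta_j}-1,\qquad
\rho=\max_j\|\Delta_j\|_{L^2(\nu_j)} .
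\]

\begin{claim}\label{cl:close}
If $\rho$ is at most a small absolute constant $\rho_0$, then each $G_j$ is a
multiple of a Gaussian density and $\|G_j-G_j^*\|_{L^1}\le C\rho w_j$. Moreover,
for all quadratics $P$,
\begin{gather*}
\frac12\int P^2G_j^*\le\int P^2G_j\le2\int P^2G_j^*,\qquad
\int P^2d_j^2G_j\le C\rho^2\int P^2G_j^*,\\
\int d_j^4G_j+\int(d_j-\Delta_j)^2G_j\le C\rho^4w_j .
\end{gather*}
\end{claim}
\begin{proof}
Quadratics satisfy $\|P\|_{L^q(\nu_j)}\le q\|P\|_{L^2(\nu_j)}$. Summing the
exponential series gives $\E_{\nu_j}e^{20|\Delta_j|}\le2$ for small $\rho_0$.
H\"older's inequality with exponents $2,4,4$ then yields
\[
\int P^2|\Delta_j|^ae^{5|\Delta_j|}G_j^*\le C\rho^a\int P^2G_j^*
\qquad(1\le a\le4).
\]
All the stated inequalities follow, because $G_j=e^{-\Delta_j}G_j^*$ and because
$|e^{x}-1|\le|x|e^{|x|}$ and $|e^x-1-x|\le x^2e^{|x|}$ for real $x$. Finally, an
integrable exponential of a quadratic is a multiple of a Gaussian density.
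\end{proof}

Let $G=\sum_iG_i$ and $h_j=\one_{H_j}G_j/G$. The ideal update replaces $Q_j$ by
$Q_j+U_j$, where $U_j$ is the unique quadratic with
\begin{equation}\label{eq:update}
\int U_jP\,G_j=\int h_jP\,(F-G)\qquad\text{for all quadratics }P.
\end{equation}

\begin{lemma}[Contraction]\label{lem:contract}
If $\rho\le\rho_0$ and $\zeta\le1$, then
$\|\Delta_j-U_j\|_{L^2(\nu_j)}\le C(\rho+\zeta^{1/4})\rho$ for all $j$.
\end{lemma}
\begin{proof}
Let $P$ be a quadratic with $\int P^2G_j=w_j$. Since $F-G=\sum_id_iG_i$,
\[
\int(U_j-\Delta_j)PG_j=\int(d_j-\Delta_j)PG_j-\int(1-h_j)d_jPG_j
+\sum_{i\ne j}\int h_jd_iPG_i .
\]
We bound the three terms in absolute value using Claim~\ref{cl:close}. The first
is at most $C\rho^2w_j$ by Cauchy--Schwarz. For the second, \eqref{eq:fit} gives
\[
\int(1-h_j)G_j\le\int_{H_j^c}G_j+\sum_{i\ne j}\int_{H_j}G_i
\le4\sum_i\int(f_j-\one_{i=j})^2G_i\le8\zeta w_j .
\]
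As $0\le1-h_j\le1$, H\"older's inequality with exponents $4,4,2$ bounds the second
term by $C\zeta^{1/4}\rho w_j$. For the third we use $h_jG\le G_j$ and
$h_j\le4f_j^2$. By Cauchy--Schwarz its square is at most
\[
\Big(\int h_jP^2G\Big)\Big(\sum_{i\ne j}\int h_jd_i^2G_i\Big)
\le4w_j\sum_{i\ne j}\int f_j^2d_i^2G_i
\le C\rho^2w_j\sum_{i\ne j}w_i\sigma_{ij}^2\le C\zeta\rho^2w_j^2 .
\]
Now take $P$ proportional to $U_j-\Delta_j$, and pass from $G_j$ to $G_j^*$ by
Claim~\ref{cl:close}.
\end{proof}

The starting point comes from two known results.

\begin{fact}\label{fact:robust}
The following hold for all sufficiently small $\gamma>0$.
\begin{enumerate}
\item[(i)] \cite{DKKLMS} Given samples from a distribution within total variation
distance $\gamma$ of a nonsingular Gaussian $\nu$, one can find with probability
$1-\delta$ a Gaussian within distance $C\gamma\log^{3/2}(1/\gamma)$ of $\nu$, in
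time polynomial in $n$, $1/\gamma$ and $\log(1/\delta)$.
\item[(ii)] \cite{AAL} If $N(b,A)$ is within total variation distance $\gamma$ of
$N(0,I)$, then $\|b\|+\|A-I\|_{\mathrm{F}}\le C\gamma$, where
$\|\cdot\|_{\mathrm F}$ is the Frobenius norm.
\end{enumerate}
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Decrease $\rho_0$, and require $\zeta$ to be small, so that the factor
$C(\rho_0+\zeta^{1/4})$ in Lemma~\ref{lem:contract} is at most $1/2$. Every
estimate below uses fresh samples, and the failure probability $\delta$ is divided
equally among the estimates and the call to \textsc{Peel}.

\emph{Initialization.} By \eqref{eq:fit} and Markov's inequality,
$\|\one_{H_j}F-G_j^*\|_{L^1}\le4\zeta w_j$. So the fraction of samples in $H_j$
estimates $w_j$ within a factor $1\pm O(\zeta)$, and $F$ conditioned on $H_j$ is
within total variation distance $O(\zeta)$ of $\nu_j$. Apply
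Fact~\ref{fact:robust} to the samples in $H_j$. In coordinates where
$\nu_j=N(0,I)$, it returns $N(b,A)$ with
$\|b\|+\|A-I\|_{\mathrm F}=O(\sqrt\zeta)$. Under $\nu_j$, the logarithm of the ratio
of these two densities has variance
$\frac12\|A^{-1}-I\|_{\mathrm F}^2+\|A^{-1}b\|^2=O(\zeta)$ and mean
$\frac12(\tr A^{-1}-n+\log\det A+b^TA^{-1}b)=O(\zeta)$. Let $G_j$ be the estimated
weight times the estimated Gaussian. Then $\rho=O(\sqrt\zeta)$, which is at most
$\rho_0$ for small $\zeta$.

\emph{Iteration.} Write $G_j=\hat w_j\hat\nu_j$ with $\hat\nu_j$ a Gaussian density,
so that $w_j/2\le\hat w_j\le2w_j$. Let $P_1,P_2,\dots$ be an orthonormal basis of
the quadratics in $L^2(\hat\nu_j)$; it has $O(n^2)$ elements. By
\eqref{eq:update}, the coefficient of $P_l$ in $U_j$ is
\[
\hat w_j^{-1}\,\E_F[h_jP_l]-\E_{\hat\nu_j}[\one_{H_j}P_l].
\]
We can sample from both distributions, and both random variables have bounded
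second moment. This is clear for the second. For the first, Cauchy--Schwarz,
hypercontractivity and Claim~\ref{cl:close} give
\[
\E_F[h_j^2P_l^2]=\sum_i\int h_j^2P_l^2(1+d_i)G_i
\le\Big(\int P_l^4G_j\Big)^{1/2}\Big(\sum_i\int(1+d_i)^2G_i\Big)^{1/2}\le C .
\]
Taking medians of sample means, we can therefore compute every $U_j$ within $\xi$
in $L^2(\nu_j)$, at a cost polynomial in $n$, $1/w$, $1/\xi$ and $\log(1/\delta)$.
After the update, the new value of $\rho$ is at most $\rho/2+\xi$. Let
$\xi\le\rho_0/2$ be a small constant multiple of $\epsilon$. Then $\rho\le\rho_0$
throughout, and $\rho\le3\xi$ after $O(\log(2/\epsilon))$ updates.
Claim~\ref{cl:close} now gives $\|G_j-G_j^*\|_{L^1}\le\epsilon w_j$.

\emph{Classification.} If $j$ maximizes $G_j(x)$, then
$\max_iG_i^*(x)-G_j^*(x)\le\sum_i|G_i(x)-G_i^*(x)|$. The integral of the left side
is the excess error, and the integral of the right side is at most $\epsilon$.
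\end{proof}

\section{Conclusion}

For Gaussian and logconcave mixtures, the overlap that permits clustering in
polynomial time is, up to a constant, the overlap that guarantees a good
classifier exists. For logconcave components some absolute bound is unavoidable.
The uniform distribution on a square is a mixture of its left and right halves,
and also of its top and bottom halves, with overlap $1/4$ each time. No such
ambiguity arises for Gaussians, and we do not know whether
Theorem~\ref{thm:learn} extends to every overlap bounded away from $1$. It is also
open whether our guarantees can be had from about $n^2$ samples, as in the
two-component case of \cite{DDW}, or by a spectral method as practical as
isotropic PCA.

\end{document}
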